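# Lower Bounds for Smooth Frugal Representations of Chain Graph Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A strictly positive discrete distribution from a chain graph model of dimension $d$ can be stored in $d$ real numbers. We ask how many further numbers are needed if every probability is to be recovered exactly by reading boundedly many of them, uniformly in the sizes of the state spaces. Encoding and decoding may be arbitrary smooth maps. The answer is always $0$, $1$ or $\infty$, and it can be read from the *largest chain graph*. It is $0$ exactly when the graph is Markov equivalent to a Bayesian network.

The lower bounds are polynomial. For the four-cycle with $q$ states per variable, $d+1$ stored numbers allow five reads per probability, whereas with $d$ numbers some probability needs $\Omega(\sqrt q)$ reads. For a certain chain graph with six nodes, a bounded number of reads requires memory superlinear in $d$.

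## 1 INTRODUCTION

A graphical model is usually kept in a computer as a collection of tables, and the probability of a configuration is a product of one entry from each table. For Bayesian network models, Studený (1998) proposed taking the tables from the largest chain graph and suggested that this choice has the lowest memory demands. The tables hold more numbers than the dimension $d$ of the model. In a footnote he considered the 'frugal' alternative of storing only $d$ numbers, and expected it to cause computational difficulties.

Three questions arise once other ways of storing a distribution are admitted.

1. How much memory can be saved in comparison with the factorization formula, and how many more numbers must then be read?

2. Can memory $d$ be combined with few reads for chain graphs that are not equivalent to Bayesian networks? Their usual formulas contain normalizing constants, but a change of parameters might remove these.

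3. If not, how many additional numbers must be stored?

We study these questions for strictly positive distributions, exact real numbers, and smooth encoding and decoding. The cost is the largest number of stored values read for one probability.

For Bayesian network models at most half of the memory can be saved, and memory $d$ is attainable with at most twice as many reads. For every other chain graph there are state spaces on which memory $d$ forces polynomially many reads. One additional number removes this obstacle if no component of the largest chain graph has both parents and a non-decomposable closure graph. Otherwise, no bounded supply of additional numbers suffices for all state spaces.

The closest earlier work concerns particular formulas. Factorization formulas of equivalent chain graphs are compared in (Studený, Roverato and Štěpánová 2009). The likelihoods of (Shpitser 2022) apply to chain graphs and retain normalizing functions. Decomposable undirected models have algebraic characterizations (Geiger, Meek and Sturmfels 2006), but these do not bound the number of parameters on which a probability depends. I know of no earlier lower bound on that number which grows with the state spaces and covers all smooth parametrizations of a chain graph model.

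Several ideas come from complexity theory. Redundancy is traded against reads in the study of succinct data structures (Gál and Miltersen 2007), which is related to matrix rigidity (Dvir, Golovnev and Weinstein 2019). Abelson (1980) used the rank of a Hessian to bound smooth communication. Our final step is a dimension count of the kind used by Valiant (1977) for generic matrices.

Section 2 fixes the concepts, and Section 3 gives the upper bounds, which are elementary. The main lower bound is proved in Section 4. Section 5 derives the classification and gives the example with superlinear memory.

## 2 BASIC CONCEPTS

The terminology follows (Studený 1998). The finite set of variables, or nodes, is denoted by $N$.

### 2.1 GRAPHS

A *chain graph* $G$ has lines and arrows. Its *components* are the connected components formed by its lines, and they can be ordered into a *chain* so that each arrow leads to a later component. The set of parents of a component $C$ is $pa(C)$. A node is an *ancestor* of itself and of all nodes reachable from it along lines and forward arrows. The set of ancestors of nodes of $C$ is $an(C)$.

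The *closure graph* $H(C)$ arises from the induced subgraph $G_{C\cup pa(C)}$ by forgetting directions and making $pa(C)$ complete. An undirected graph is *decomposable* iff it has no chordless cycle of length at least four (Lauritzen 1996). A *complex* is an induced path $u\to w_1-\dots-w_k\leftarrow v$, $k\ge1$.

Each Markov equivalence class contains a *largest chain graph* $G_\infty$, whose arrows are those common to all graphs of the class (Frydenberg 1990). We use two known results, recorded as Theorems 4.2 and 4.3 in (Studený 1998).

THEOREM 2.1 (Andersson, Madigan and Perlman 1997) *All closure graphs of a chain graph are decomposable iff it is Markov equivalent to a Bayesian network.*

THEOREM 2.2 (Volf and Studený 1999) *For each arrow $a\to c$ of a largest chain graph there is an arrow $u\to w$ belonging to a complex such that $a$ is an ancestor of $u$ and $w$ is an ancestor of $c$.*

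### 2.2 PROBABILITY

Each node has finitely many states $0,1,\dots$, at least two. The set of configurations of $A\subset N$ is $\mathbf X_A$; it is a singleton for $A=\emptyset$. Marginals are written $P^A$ and conditional probabilities $P_{A|B}$.

The *model* $\mathcal M$ of $G$ consists of the strictly positive distributions of the form $P=\prod_C P_{C|pa(C)}$ in which each $P_{C|pa(C)}$ is a product of potentials on the cliques of $H(C)$. These are exactly the strictly positive Markovian distributions (Frydenberg 1990), so equivalent graphs have the same model.

The model is a smooth manifold. Indeed, fix a chain, and let $B$ denote the union of the components preceding $C$. The functions
$$\log P_{C|B}(\mathbf x_C|\mathbf x_B)-\log P_{C|B}(0|\mathbf x_B),\qquad \mathbf x_C\ne0,$$
taken for all $C$, are global coordinates on the strictly positive distributions. In these coordinates $\mathcal M$ is a linear subspace. Its dimension is denoted by $d$.

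### 2.3 REPRESENTATIONS

A *representation* with $s$ *cells* and $t$ *reads* consists of

- a non-empty open subset $\mathcal U$ of $\mathcal M$ and a smooth map $\theta:\mathcal U\to\mathbb R^s$,
- smooth functions $F_{\mathbf x}$, $\mathbf x\in\mathbf X_N$, on a neighbourhood of $\theta(\mathcal U)$, each depending on at most $t$ coordinates,

such that $P(\mathbf x)=F_{\mathbf x}(\theta(P))$ for all $P\in\mathcal U$ and all $\mathbf x$.

Since $\theta$ has a smooth left inverse, $\theta(\mathcal U)$ is a submanifold of dimension $d$. Its codimension $r=s-d\ge0$ is the *redundancy*. The representation is *frugal* if $r=0$.

*Remark* Some regularity is necessary, since interleaving digits would pack everything into one cell. Our constructions have $\mathcal U=\mathcal M$, while our lower bounds hold for arbitrarily small $\mathcal U$. They therefore cover all encoders and decoders that perform boundedly many arithmetic operations, exponentials, logarithms and comparisons, even with adaptive reading. Indeed, a quantity compared with zero either vanishes throughout $\mathcal U$ or has constant sign on a smaller open set. Thus all branches can be fixed by shrinking $\mathcal U$.

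## 3 REPRESENTATIONS WITH SMALL REDUNDANCY

If $G$ is equivalent to a Bayesian network, the formula from Section 4.1 of (Studený 1998) has the shape
$$P=\prod_{i=1}^k P_{B_i|S_i}.\tag{1}$$
Here the non-empty sets $B_i$ partition $N$, $S_i\subset B_1\cup\dots\cup B_{i-1}$, and the sets $B_i\cup S_i$ are cliques of the closure graphs. Any product of positive conditional tables of this shape lies in $\mathcal M$ and has these tables as its conditional probabilities. Hence $d=\sum_i|\mathbf X_{S_i}|(|\mathbf X_{B_i}|-1)$.

PROPOSITION 3.1 *If $G$ is Markov equivalent to a Bayesian network, then the tables in (1) have at most $2d$ entries, and there is a frugal representation with $2k\le2|N|$ reads.*

**Proof:** The first claim follows from $|\mathbf X_{B_i}|\ge2$. For the second, use the familiar device of cumulative sums. Store each conditional distribution $(p_1,\dots,p_L)$ as $\sigma_j=p_1+\dots+p_j$, $1\le j<L$. Then $p_j=\sigma_j-\sigma_{j-1}$, where $\sigma_0=0$ and $\sigma_L=1$ need no memory. □

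PROPOSITION 3.2 *If no component with a non-decomposable closure graph has a parent, then there is a representation with $r\le1$ and $2^{|N|}+2|N|$ reads.*

**Proof:** Let $N_0$ be the union of these components. There is a unique expansion $\log P^{N_0}=\sum_K\varphi_K$ over the complete subsets of $N_0$ in which $\varphi_K$ vanishes whenever one of its arguments is $0$. The remaining values of the $\varphi_K$, $K\neq\emptyset$, are coordinates for $P^{N_0}$. Store them together with the single number $\varphi_\emptyset$. The conditional probability of each other component factorizes as in (1); store its tables by cumulative sums. □

EXAMPLE 3.1 Consider the undirected four-cycle with $q$ states per node, so that $d=4q(q-1)$. Store $\varphi_\emptyset$ and the numbers $\varphi_i(a)+\varphi_{i,i+1}(a,a')$, $a\ne0$. This gives $r=1$ and five reads. If $\varphi_\emptyset$ is dropped, it has to be recomputed from all $d$ cells.

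A change of parameters does better. Write
$$P(y)=T_1(y_1,y_2)\,T_2(y_2,y_3)\,T_3(y_3,y_4)\,T_4(y_4,y_1),$$
where $T_2,T_3$ are the transition matrices of the Markov chain $y_2,y_3,y_4$ given $y_1=0$, and $T_4(\cdot,0)=T_4(0,\cdot)=1$. Then $\sum_aT_1(0,a)=P(y_1=0)$.

Let $q$ be a fourth power. Divide $\{y;\ y_1\ne0\}$ into $q$ boxes $R_a$ with sides at most $q^{3/4}$. The numbers $w_a=T_1(0,a)+P(R_a)$ sum to one. Store $w$ and the rows of $T_2,T_3$ by cumulative sums. Store the other rows of $T_1$ and the non-constant entries of $T_4$ directly. This takes exactly $d$ cells, and $T_1(0,a)=w_a-P(R_a)$ needs only $O(q^{3/2})$ reads.

## 4 LOWER BOUND

This section shows that the savings of Example 3.1 cannot be pushed below a power of $q$.

THEOREM 4.1 *Let $G$ be a largest chain graph, $C$ a component, and $c_1,\dots,c_n$, $n\ge4$, a chordless cycle of $H(C)$. Let the nodes of the cycle have $q\ge2$ states and all other nodes $m\ge2$ states. Suppose that either $r=0$, or $pa(C)\ne\emptyset$ and $r\le m-2$. Then every representation with redundancy $r$ and $t$ reads satisfies*
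$$t\ \ge\ \frac{\sqrt q}{72\,n\,m^{3|N|}}.$$

We shall differentiate equations valid on the model and obtain a $b\times b$ matrix of small rank. Because few cells are read, this matrix involves far fewer than $b^2$ unknown numbers. Yet it imposes nearly $b^2$ independent conditions on the distribution, and these cannot hold throughout an open set.

Fix a representation as in the theorem; clearly $t\ge1$. Put
$$M=m^{|N|},\qquad \kappa=12nM^2t,\qquad b=6\kappa M=72nM^3t .$$
Note that $M\ge16$ and $r<M$. For the rest of the section suppose, for a contradiction, that $b^2<q$.

### 4.1 CONSTRAINTS

Let $Y=\{i;\ c_i\in pa(C)\}$. Since $pa(C)$ is complete in $H(C)$, we can number the cycle so that $Y$ is $\emptyset$, $\{1\}$ or $\{1,2\}$. Positions on the cycle are read modulo $n$.

Put $A=an(C)\setminus C$. Write a configuration of $A\cup C$ as $(y,z)$, where $y$ is its part on the cycle. Its part on $A$ will be called $x$. We write $P(y,z)$ for the marginal probability, and $P(y|x)$ for the probability of $y$ given $x$, which is zero if the two disagree.

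We have $P^{A\cup C}=P^A\cdot P_{C|pa(C)}$, and the cycle is chordless. Hence, for each fixed $z$,
$$\log P(y,z)=\varphi_\emptyset+\sum_i\varphi_i(y_i)+\sum_i\varphi_{i,i+1}(y_i,y_{i+1}),\tag{2}$$
where each function vanishes whenever one of its arguments is $0$.

An *entry of table $i$* is a triple $e=(i,a,a')$, which assigns the states $a,a'$ to $c_i,c_{i+1}$. Put $y[i]=(i,y_i,y_{i+1})$. Two entries *meet* if they assign the same state to some node. Let $\langle a,a'\rangle_i$ be the configuration of the cycle with $a,a'$ at positions $i,i+1$ and zeros elsewhere.

We now define functions of the memory content. Let $p(y,z)$ be the sum of $F_{\mathbf x}$ over all $\mathbf x$ extending $(y,z)$. It is positive near $\theta(\mathcal U)$. For $e=(i,a,a')$ put
$$\ell_e^z=\log p(\langle a,a'\rangle_i,z)-\log p(\langle 0,a'\rangle_i,z),$$
with the further summand $\log p(0,z)$ if $i=2$. Finally, put
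$$Q(y,z)=\exp\sum_{i=1}^n\ell^z_{y[i]} .$$
By (2), the value of $Q(y,z)$ at $\theta(P)$ is $P(y,z)$.

Say that $e$ *uses* a cell if some $\ell_e^z$ depends on it. The definition of $\ell_e^z$ involves at most three configurations of the cycle, so $e$ uses at most $3Mt$ cells.

Let $Q^A(x)$ be the sum of $Q(y,z)$ over the configurations whose part on $A$ is $x$. A *constraint* is a function
$$\Gamma=\sum_{x\in\mathbf X_A}\gamma(x)\log Q^A(x),\qquad \gamma(x)\in\mathbb R,$$
which vanishes on $\theta(\mathcal U)$. Its *trace* at $P$ is the function $y\mapsto\sum_x\gamma(x)P(y|x)$.

If $pa(C)=\emptyset$, then $A=\emptyset$ and $\log Q^A$ is a constraint with strictly positive trace. In the other case the largest chain graph supplies constraints.

LEMMA 4.1 *If $pa(C)\neq\emptyset$, there are distinct $u,v\in pa(C)$ such that $u\perp\!\!\!\perp v\mid A\setminus\{u,v\}\ [P]$ for all $P\in\mathcal M$.*

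**Proof:** Fix a chain and let $B$ be its last component meeting $pa(C)$. Every node of $A$ is an ancestor of a parent of $C$, so $B$ is the last component of $G_A$.

Apply Theorem 2.2 to an arrow from $B$ to $C$, obtaining a complex arrow $u\to w$. The node $u$ lies in $B$ or later, so $w$ lies after $B$. As $w\in A\cup C$, we get $w\in C$, and therefore $u\in pa(C)\cap B$.

The other end $v$ of the complex is a parent of $C$ not adjacent to $u$. No arrow of $G_A$ leaves $u$, so $u$ and $v$ remain non-adjacent in the moral graph of $G_A$. Since $an(A)=A$, the moralization criterion gives the independence. □

Fix these $u,v$. Let $x^u,x^v,x^{uv}$ arise from $x\in\mathbf X_A$ by resetting the indicated nodes to $0$. By Lemma 4.1,
$$\Gamma_x=\log Q^A(x)-\log Q^A(x^u)-\log Q^A(x^v)+\log Q^A(x^{uv})$$
is a constraint. Denote its trace by $\Lambda_x$.

LEMMA 4.2 *If $pa(C)\ne\emptyset$, the following holds on a dense open subset of $\mathcal M$. Let $y^1,\dots,y^k$, $1\le k\le m-1$, be configurations of the cycle whose states at each position are non-zero and distinct. Let $x^j\in\mathbf X_A$ agree with $y^j$ on the cycle and have state $j$ elsewhere. Then the matrix $[\Lambda_{x^j}(y^i)]$ is non-singular.*

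**Proof:** There are finitely many choices of $y^1,\dots,y^k$, so fix one. The determinant is a rational function of the potentials on $H(C)$. It suffices to find non-negative potentials at which this function is defined and non-zero.

Rename the non-zero states on the cycle so that $y^j$, and hence $x^j$, is constantly $j$. On every line of $C$ put the indicator that the two states are equal. On one arrow from $u$ into $C$, and on one from $v$ into $C$, put the indicator that the state of the head is $0$ or equals the state of the tail.

Given $x^j$, the component $C$ is then constantly $0$ or constantly $j$, each with probability $1/2$. If $u$ or $v$ is reset to $0$, then $C$ is constantly $0$. The matrix is thus one half of the identity. □

When $pa(C)\ne\emptyset$, we shrink $\mathcal U$ so that it lies in this dense open set.

### 4.2 TEST CONFIGURATIONS

Let $\chi$ assign a positive number $\chi_e$ to each entry, and put $\chi(y)=\prod_i\chi_{y[i]}$. The *tilt* of $P$ by $\chi$ is the distribution
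$$P(\mathbf x)\,\chi(y)\,\omega(x),\qquad\text{where}\quad 1/\omega(x)=\sum_y\chi(y)P(y|x).\tag{3}$$
The function $\omega$ depends only on the states of $pa(C)$. So the tilt changes only the potentials of $P_{C|pa(C)}$, and it belongs to $\mathcal M$.

In what follows, a vector in $\mathbb R^s$ is identified with the derivative in its direction.

LEMMA 4.3 *For each $P\in\mathcal U$ one can choose entries $e_1,\dots,e_b$ of table 1 and $e'_1,\dots,e'_b$ of table 3, all with non-zero states, and for each chosen entry $e$ a vector $D_e\in\mathbb R^s$ and a set $S(e)\ni e$ of at most $\kappa$ entries, such that:*

(i) *$D_e\ell_{e^*}^z$ vanishes identically for all $e^*\notin S(e)$ and all $z$;*

(ii) *$D_e\ell^z_e=1$ at $\theta(P)$ for all $z$, unless $e$ is in table 1 and $Y\ne\emptyset$;*

(iii) *for any two of the $2b$ chosen entries $e,e^\circ$, the sets $S(e)$ and $S(e^\circ)$ are disjoint, and $e$ meets no member of $S(e^\circ)$.*

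**Proof:** Call a cell *heavy* if more than $12nMt$ entries use it, and *light* otherwise. There are $nq^2$ entries, so at most $q^2/4$ cells are heavy.

Let $i=3$, or let $i=1$ and $Y=\emptyset$. Then $c_i,c_{i+1}\in C$. Take a real function $h$ supported on the entries of table $i$ with non-zero states, and tilt $P$ by $\exp(\varepsilon h)$. For $e$ in table $i$ this increases $\ell_e^z$ by exactly $\varepsilon h(e)$, since $\omega$ cancels.

The velocity of $\theta$ at $\varepsilon=0$ is linear in $h$. It vanishes on all heavy cells for $h$ in a subspace of dimension at least $(q-1)^2-q^2/4\ge q^2/2$. Call $e$ *admissible* if $h(e)=1$ for some $h$ in this subspace. At least $q^2/2$ entries of table $i$ are admissible.

For admissible $e$, the chain rule expresses the all-ones vector as a combination of the vectors $(\partial\ell_e^z/\partial\theta_j)_z$, where $j$ runs over the light cells used by $e$. There are at most $M$ values of $z$, so $M$ of these cells suffice. Let $D_e$ be the vector of coefficients, and let $S(e)$ consist of the entries that use a cell in its support. Then $e\in S(e)$ and $|S(e)|\le\kappa$, and (i) and (ii) hold.

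If $Y\ne\emptyset$, declare all entries of table 1 with non-zero states admissible, with $D_e=0$ and $S(e)=\{e\}$.

It remains to achieve (iii). Fix an admissible $e^\circ$. A given entry belongs to at most $1+3Mt\cdot12nMt\le\kappa^2$ sets $S(e)$. Hence at most $\kappa^3\le\kappa q$ sets $S(e)$ intersect $S(e^\circ)$. Moreover, at most $2\kappa q$ entries of one table meet a member of $S(e^\circ)$. So a uniformly random admissible entry $e$ of either table violates (iii) with $e^\circ$ with probability at most $6\kappa/q$.

Draw $2b$ admissible entries independently from each of the two tables. The expected number of violating ordered pairs is at most $96\kappa b^2/q<96\kappa\le b$. Take an outcome with fewer than $b$ such pairs and discard one member of each. At least $b$ entries remain in each table. □

Abbreviate $D_\alpha=D_{e_\alpha}$ and $D'_\beta=D_{e'_\beta}$. Put $I=\{1\}$ if $Y=\{1\}$, and $I=\{1,2\}$ otherwise. Thus $I=Y$ whenever $Y\ne\emptyset$. Table 3 is called *fixed*, and so is table 1 if $I=\{1,2\}$. All other tables are *free*.

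Since $b^2<q$, we can give each pair $(\alpha,\beta)$ its own non-zero state $\sigma_{\alpha\beta}$, once and for all. The *test configuration* $y^{\alpha\beta}$ agrees with $e_\alpha$ on $I$, agrees with $e'_\beta$ at positions 3 and 4, and has state $\sigma_{\alpha\beta}$ at all other positions. Call $y$ *supported* if, for every free table $i$, the entry $y[i]$ occurs in some test configuration.

LEMMA 4.4 *Distinct test configurations share no entry of a free table. Moreover, every supported $y$ has these properties:*

(a) *$y$ has no zero state; if it agrees with $e_\alpha$ on $I$ and $y[3]=e'_\beta$, then $y=y^{\alpha\beta}$;*

(b) *if table $i$ is fixed and $y[i]\in S(e)$ for a chosen entry $e$, then $y[i]=e$.*

**Proof:** The free tables form two arcs which cover all positions of the cycle. Each arc joins a position in $I$ to position 3 or 4. A test configuration is determined by its state at any inner position of an arc. It is also determined by its states at the two ends of an arc, because distinct chosen entries do not meet.

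This proves the first claim. It also shows that a supported $y$ coincides on each arc with a single test configuration, which gives (a).

In (b), each of the two states of $y[i]$ therefore comes from a chosen entry of table $i$. That entry meets $y[i]\in S(e)$, so it equals $e$ by Lemma 4.3(iii). □

### 4.3 A MATRIX OF SMALL RANK

Given constraints $\Gamma_1,\dots,\Gamma_b$ with coefficients $\gamma_1,\dots,\gamma_b$, put
$$g_{\alpha\beta}=\sum_{x}\frac{\gamma_\alpha(x)}{P^A(x)}\cdot
\begin{cases}D'_\beta\,Q^A(x)&\text{if }Y\ne\emptyset,\\ D_\alpha D'_\beta\,Q^A(x)&\text{if }Y=\emptyset,\end{cases}\tag{4}$$
where the derivatives are evaluated at $\theta(P)$.

LEMMA 4.5 *For each $P\in\mathcal U$, with the data of Lemma 4.3, the constraints can be chosen so that:*

(a) *the matrix $[g_{\alpha\beta}]$ has rank at most $3M$;*

(b) *the trace of $\Gamma_\alpha$ is non-zero at $y^{\alpha\beta}$ for all $(\alpha,\beta)$ in a set $\Omega$ of at least $b(b-r)$ pairs;*

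(c) *if $Y=\emptyset$, all $\gamma_\alpha$ are equal; if $Y\neq\emptyset$, then $\gamma_\alpha$ is supported on four configurations, whose state at each position of $Y$ is $0$ or that of $e_\alpha$.*

**Proof:** Let $T$ be the tangent space of $\theta(\mathcal U)$ at $\theta(P)$. Differentials of constraints annihilate $T$, so they span a space of dimension at most $r$.

If $Y\ne\emptyset$, take $\Gamma_\alpha=\Gamma_x$, where $x$ agrees with $e_\alpha$ on $Y$ and has state 1 elsewhere. Then $g_{\alpha\beta}=D'_\beta\Gamma_\alpha$, so the rank is at most $r$. By Lemma 4.2 with $k=1$, (b) holds for all pairs.

Let $Y=\emptyset$. We use a single constraint $\Gamma$ whose differential at $\theta(P)$ is zero.

- If $pa(C)=\emptyset$, then $r=0$. Take $\Gamma=\log Q^A$, whose trace is positive.
- Otherwise consider $\Gamma_{x^1},\dots,\Gamma_{x^{r+1}}$, where $x^j$ is constantly $j$; recall that $r+1\le m-1$. Let $\Gamma$ be a non-trivial combination with zero differential. By Lemma 4.2, its trace cannot vanish at $r+1$ test configurations with distinct $\alpha$'s and distinct $\beta$'s. By König's theorem, the pairs at which it vanishes are covered by a total of $r$ rows and columns.

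This proves (b). Since $\Gamma$ vanishes on $\theta(\mathcal U)$ and has zero differential at $\theta(P)$, its Hessian there vanishes on $T\times T$. The Hessian thus has rank at most $2r$. Now
$$\sum_x\frac{\gamma(x)}{P^A(x)}\operatorname{Hess}Q^A(x)=\operatorname{Hess}\Gamma+\sum_x\frac{\gamma(x)}{P^A(x)^2}\,dQ^A(x)\otimes dQ^A(x).$$
As $Y=\emptyset$, the last sum has at most $M$ terms. So $[g_{\alpha\beta}]$ has rank at most $2r+M\le3M$. □

### 4.4 DIMENSION COUNT

We need a standard fact from algebraic geometry.

LEMMA 4.6 *Consider $k$ polynomials of degree at most $\delta$ in $\nu$ variables, $\delta\ge1$. Suppose that, after some variables are set to zero, their homogeneous parts of degree $\delta$ become non-zero multiples of pairwise coprime monomials. Then their common zero set in $\mathbb C^\nu$ has dimension at most $\nu-k$.*

**Proof:** Let $V_0$ be the zero set of the homogeneous parts, and $L$ the coordinate subspace in question. Then $\dim(V_0\cap L)=\dim L-k$. Each irreducible component of $V_0$ is a cone and so meets $L$. The affine dimension theorem gives $\dim V_0\le\nu-k$.

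A component of the original zero set of dimension $j\ge1$ has a $(j-1)$-dimensional set of points at infinity. These lie in the projectivization of $V_0$, so $j\le\dim V_0$. □

**Proof of Theorem 4.1:** Fix $P_0\in\mathcal U$, and let $E$ be the set of entries of the free tables. For positive $\chi\in\mathbb R^E$, extended by ones to the fixed tables, let $P_\chi$ be the tilt (3) of $P_0$. It lies in $\mathcal U$ for all $\chi$ in an open neighbourhood $O$ of the all-ones vector.

For $\chi\in O$, apply Lemmas 4.3 and 4.5 to $P_\chi$ and put
$$\mu_\alpha(x)=\frac{\gamma_\alpha(x)\,\omega(x)}{P_\chi^A(x)},\qquad f_\alpha(e,z)=\chi_e\,D_\alpha\ell_e^z,\qquad f'_\beta(e,z)=\chi_e\,D'_\beta\ell^z_e .$$
The last two functions vanish for $e$ outside $S(e_\alpha)$ and $S(e'_\beta)$, respectively. If $Y\ne\emptyset$, formula (4) becomes
$$g_{\alpha\beta}=\sum_{y,z}\mu_\alpha(x)P_0(y,z)\sum_{k}f'_\beta(y[k],z)\prod_{j\ne k}\chi_{y[j]}.\tag{5}$$

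Since $S(e_\alpha)$ and $S(e'_\beta)$ are disjoint, both $D_\alpha D'_\beta\ell_e^z$ and $D_\alpha\ell_e^z\cdot D'_\beta\ell_e^z$ vanish for every entry $e$. So if $Y=\emptyset$, formula (4) becomes
$$g_{\alpha\beta}=\sum_{y,z}\mu_\alpha(x)P_0(y,z)\sum_{i\ne k}f_\alpha(y[i],z)\,f'_\beta(y[k],z)\prod_{j\ne i,k}\chi_{y[j]}.\tag{6}$$

*The unknown numbers.* The *pattern* of $\chi$ consists of the chosen entries, the sets $S(e)$, the set $\Omega$ and the supports of the $\gamma_\alpha$. There are finitely many patterns. Given a pattern, collect the following numbers in a vector $\pi$:

- the values of the $\mu_\alpha$ on their supports, at most $4b$ numbers (for $Y=\emptyset$, list the common function once);
- the values of $f_\alpha$ and $f'_\beta$ on $S(e_\alpha)$ and $S(e'_\beta)$, at most $2b\kappa M$ numbers;
- the elements of a $b\times3M$ matrix $U$ and a $3M\times b$ matrix $V$ with $[g_{\alpha\beta}]=UV$.

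Altogether $\pi$ has at most $3b\kappa M$ coordinates.

*The conditions.* Fix a pattern and an arbitrary real value of $\pi$. Regard the right-hand side of (5) or (6) as a polynomial $g_{\alpha\beta}(\chi;\pi)$ in $\chi\in\mathbb R^E$. Its degree is at most the number $\delta$ of free tables. The terms of degree $\delta$ are those in which table $k$ in (5), or both tables $i,k$ in (6), are fixed.

Set $\chi_e=0$ for all $e\in E$ that occur in no test configuration. Then only supported $y$ contribute to degree $\delta$, and Lemma 4.4 identifies them.

- In (5), part (b) of that lemma forces $k=3$ and $y[3]=e'_\beta$. As $y$ has no zero state, Lemma 4.5(c) forces $y$ to agree with $e_\alpha$ on $Y=I$.
- In (6), part (b) forces $i=1$, $k=3$, $y[1]=e_\alpha$ and $y[3]=e'_\beta$.

In both cases $y=y^{\alpha\beta}$ by part (a). The homogeneous part of degree $\delta$ therefore reduces to
$$h_{\alpha\beta}(\pi)\cdot\chi(y^{\alpha\beta}),$$
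where $h_{\alpha\beta}$ is a polynomial in $\pi$. The monomials $\chi(y^{\alpha\beta})$ are pairwise coprime by Lemma 4.4.

Suppose now that the pattern and $\pi$ come from a point $\chi\in O$. By Lemma 4.3(ii), the values of $f_\alpha$ and $f'_\beta$ that occur in $h_{\alpha\beta}$ equal 1. Hence, at this point,
$$h_{\alpha\beta}(\pi)\,\chi(y^{\alpha\beta})=\sum_x\gamma_\alpha(x)P_\chi(y^{\alpha\beta}|x),$$
which is non-zero for $(\alpha,\beta)\in\Omega$.

*The count.* For each pattern, let $\Sigma$ be the semialgebraic set of all real pairs $(\chi,\pi)$ with
$$g_{\alpha\beta}(\chi;\pi)=(UV)_{\alpha\beta}\quad\text{and}\quad h_{\alpha\beta}(\pi)\neq0\qquad\text{for all }(\alpha,\beta)\in\Omega .$$
We have shown that the projections of these finitely many sets to $\mathbb R^E$ cover $O$.

By Lemma 4.6, the fibre of $\Sigma$ over any $\pi$ has dimension at most $|E|-|\Omega|$. Also $|\Omega|\ge b(b-r)\ge5b\kappa M$. Consequently
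$$\dim\Sigma\le3b\kappa M+|E|-|\Omega|<|E| .$$
Projection does not raise the dimension of a semialgebraic set. Finitely many sets of dimension less than $|E|$ cannot cover the open set $O$. This contradiction shows that $b^2\ge q$, which is the asserted bound. □

## 5 MEMORY DEMANDS OF CHAIN GRAPHS

### 5.1 THREE CLASSES

Let $\rho(G)$ be the least $r$ with the following property: there is a $t$ such that, for every choice of state spaces, the model of $G$ has a representation with $t$ reads and redundancy at most $r$. Put $\rho(G)=\infty$ if no such $r$ exists.

THEOREM 5.1 *Let $G$ be a chain graph. Call a component of the corresponding largest chain graph $G_\infty$ cyclic if its closure graph is not decomposable. Then*

(a) *$\rho(G)=0$ if no component is cyclic, that is, if $G$ is Markov equivalent to a Bayesian network;*

(b) *$\rho(G)=1$ if there are cyclic components and none of them has a parent;*

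(c) *$\rho(G)=\infty$ if some cyclic component has a parent.*

**Proof:** We may assume $G=G_\infty$. Claim (a) follows from Theorem 2.1 and Proposition 3.1. In (b), Proposition 3.2 gives $\rho\le1$, and Theorem 4.1 with $m=2$, $q\to\infty$ excludes $\rho=0$. In (c), any finite bound $r$ is excluded by Theorem 4.1 with $m=r+2$, $q\to\infty$. □

*Remark* In case (c), taking $m=\lfloor q^{1/(12|N|)}\rfloor$ for large $q$ shows that either $r\ge m-1$ or $t\ge q^{1/4}/(72|N|)$. So on these state spaces one of the two costs is polynomial in $q$.

The criterion must be applied to the largest chain graph. The graph with lines $c_1-c_2-c_3$ and arrows $a\to c_1$, $a\to c_3$ has a component with a parent and a non-decomposable closure graph. Yet it is equivalent to the four-cycle, so $\rho=1$.

The theorem also limits parametrizations that avoid normalizing constants. By a *free parametrization* we mean a smooth map from an open subset of some $\mathbb R^s$ into $\mathcal M$ whose image has non-empty interior in $\mathcal M$. The number $s$ of parameters is unrestricted.

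COROLLARY 5.1 *A chain graph is Markov equivalent to a Bayesian network iff there is a $t$ such that, for all state spaces, its model has a free parametrization in which each probability depends on at most $t$ parameters.*

**Proof:** The cumulative sums of Proposition 3.1 form a free parametrization. Conversely, by Sard's theorem a free parametrization has rank $d$ at some point. Freezing all but $d$ suitable parameters gives a local diffeomorphism. Its inverse is a frugal representation with $t$ reads, so $\rho(G)=0$. □

### 5.2 SUPERLINEAR MEMORY

In the third class, even memory of order $d$ may be insufficient. The proof uses cell sampling (Panigrahy, Talwar and Wieder 2010; Larsen 2012).

PROPOSITION 5.1 *Let $G$ have arrows $a_i\to c_i$, $i=1,2,3$, and lines $c_2-c_1-c_3$. Let all six nodes have $q$ states, so that $d=(q-1)(5q+1)$. If $q\ge64t^2$, then every representation with $s$ cells and $t$ reads satisfies*
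$$s\ \ge\ \frac{q^2}{8}\Big(\frac{q}{64t^2}\Big)^{1/t}.$$
*In particular, $s=\Omega(d^{1+1/(2t)})$ for fixed $t$.*

**Proof:** Write $x=(x_1,x_2,x_3)$ for the states of the $a_i$. Let $U_i$ be the potential on $a_i\to c_i$, and let $V_2,V_3$ be the potentials on the lines. The normalizing function of the component $\{c_1,c_2,c_3\}$ is
$$Z(x)=\sum_jU_1(x_1,j)W_2(x_2,j)W_3(x_3,j),\qquad W_i(x_i,j)=\sum_kU_i(x_i,k)V_i(j,k).$$

For generic potentials, any $q-1$ of the $q^2$ vectors
$$\xi(x_2,x_3)=\big(W_2(x_2,j)W_3(x_3,j)\big)_{j=1}^{q-1}$$
are independent. Indeed, the determinant equals 1 when $V_2,V_3$ are identity matrices and the $j$-th columns of $U_2,U_3$ indicate the two members of the $j$-th pair. Choose $P\in\mathcal U$ with such generic potentials.

Vary only the numbers $U_1(x_1,j)$, $j\ne0$. Then $P(x,0)$ is a constant multiple of $1/Z(x)$. Its gradient is a non-zero multiple of $\xi(x_2,x_3)$ in the block of variables belonging to $x_1$, and is zero elsewhere.

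Given a set $S$ of cells, call $x$ *covered* if $F_{(x,0)}$ reads only cells of $S$. Call $x_1$ *rich* if at least $q-1$ covered triples begin with it. By the chain rule, $|S|$ is at least $q-1$ times the number of rich states.

At most $q^2/8$ cells are read by more than $8tq$ of the $q^3$ functions $F_{(x,0)}$. Put all these cells into $S$. Include each other cell independently with probability $p=(64t^2/q)^{1/t}$.

Fix $x_1$, and let $X$ count the covered triples beginning with it. Then $\mathbb EX\ge p^tq^2=64t^2q$. A triple shares a randomly selected type of cell with at most $8t^2q$ triples, so $\operatorname{Var}X\le8t^2q\,\mathbb EX$. By Chebyshev's inequality, $X\ge\mathbb EX/2\ge q-1$ with probability at least $1/2$. Therefore
$$q^2/8+ps\ \ge\ \mathbb E|S|\ \ge\ q(q-1)/2\ \ge\ q^2/4,$$
and $s\ge q^2/(8p)$. □

## 6 CONCLUSIONS

Section 3 shows that the memory needed by Studený's factorization formula is within a factor of two of the optimum among smooth representations. The optimum is attained at the price of at most doubling the reads. Section 4 shows that this is special to Bayesian networks: for every other chain graph and suitable state spaces, frugal storage forces polynomially many reads. Section 5 uses the largest chain graph to decide whether zero, one or unboundedly many additional numbers are needed for a bounded number of reads.

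The classification is exact, but the exponents are not determined. For the four-cycle, the optimal number of reads in a frugal representation lies between the orders $q^{1/2}$ and $q^{3/2}$. The lower bounds concern exact evaluation in the worst case as state spaces grow. They do not address finite precision or approximate evaluation.

## References

Abelson, H. (1980). Lower bounds on information transfer in distributed computations. *J. ACM* 27, 384–392.

Andersson, S. A., Madigan, D. and Perlman, M. D. (1997). On the Markov equivalence of chain graphs, undirected graphs, and acyclic digraphs. *Scand. J. Statist.* 24, 81–102.

Dvir, Z., Golovnev, A. and Weinstein, O. (2019). Static data structure lower bounds imply rigidity. *Proc. STOC*; arXiv:1811.02725.

Frydenberg, M. (1990). The chain graph Markov property. *Scand. J. Statist.* 17, 333–353.

Gál, A. and Miltersen, P. B. (2007). The cell probe complexity of succinct data structures. *Theoret. Comput. Sci.* 379, 405–417.

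Geiger, D., Meek, C. and Sturmfels, B. (2006). On the toric algebra of graphical models. *Ann. Statist.* 34, 1463–1492.

Larsen, K. G. (2012). Higher cell probe lower bounds for evaluating polynomials. *Proc. FOCS*.

Lauritzen, S. L. (1996). *Graphical Models*. Clarendon Press.

Panigrahy, R., Talwar, K. and Wieder, U. (2010). Lower bounds on near neighbor search via metric expansion. *Proc. FOCS*.

Shpitser, I. (2022). The Lauritzen-Chen likelihood for graphical models. arXiv:2207.13794.

Studený, M. (1998). Bayesian networks from the point of view of chain graphs. *Proc. UAI*; arXiv:1301.7414.

Studený, M., Roverato, A. and Štěpánová, Š. (2009). Two operations of merging and splitting components in a chain graph. *Kybernetika* 45, 208–248.

Valiant, L. G. (1977). Graph-theoretic arguments in low-level complexity. *Proc. MFCS*.

Volf, M. and Studený, M. (1999). A graphical characterization of the largest chain graphs. *Internat. J. Approx. Reason.* 20, 209–236.
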